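# Exact minimax risk in a partially linear model with a Lipschitz functional component of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a partially linear model whose functional component is $M$-Lipschitz on $[0,1]^q$, with $q\to\infty$. The errors have a regular density and the linear covariates are nondegenerate, with Lipschitz conditional means. For the uniform random design and any sample size $n$ that is superpolynomial in $q$, the minimax $L_2$ risk is asymptotic to $M^2/\{q\,\mathcal E(\log n/(q+2))\}$. Here $\mathcal E(t)$ is the least energy of a curve on a unit sphere whose von Neumann entropy is at least $t$. For $n=q^{\kappa+o(1)}$ with non-integer $\kappa$ and unconfounded linear covariates, the risk tends to $M^2/(\pi^2\lceil\kappa\rceil)$. No other design does better, and the equispaced grid can lose a factor of order $q$. In the Gaussian model with $\log q\ll\log n\ll q$, we also find the exact minimax risk for a bounded scalar linear coefficient. It is attained by a pairwise difference estimator.

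**Key words and phrases:** Partially linear model, exact minimax constant, growing dimension, Lipschitz ball, pairwise differences, von Neumann entropy.

## 1. Introduction

A partially linear model lets some covariates act linearly and controls for the others nonparametrically. When the second group is large, a rate of convergence says little by itself. With $q=20$ covariates and $n=10^6$ observations, the rate $n^{-2/(q+2)}$ for a Lipschitz function is about $0.28$. The factor in front of it, which depends on $q$, then matters at least as much as the rate.

We consider the model

$$Y_i=a+X_i^\top\beta+f(U_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with $X_i\in\mathbb R^p$ and $U_i\in S=[0,1]^q$. The function $f$ belongs to

$$\Lambda(M)=\Big\{f:\ |f(u)-f(v)|\le M\|u-v\|,\ \int_S f=0\Big\},$$

where $\|\cdot\|$ is the Euclidean norm. Writing $\|\cdot\|_2$ for the norm of $L_2(S)$, we study

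$$R_{n,q}=\inf_{\hat f}\ \sup_{a,\ \beta,\ f\in\Lambda(M)}\mathbb E\|\hat f-f\|_2^2 .$$

For fixed $q$ and smoothness $\alpha$, Brown, Levine and Wang (2016) analyzed (1.1) by differencing. Levine (2015) took up the lower bounds, for a grid and for a random design, at a point and in $L_2$. All four cases lead to the rate $n^{-2\alpha/(2\alpha+q)}$ of Stone (1982). We take $\alpha=1$, let $q\to\infty$, and determine the risk itself.

The answer involves a one-dimensional variational problem. A *curve* will mean an absolutely continuous map $\Phi$ from $[0,1]$ into a real separable Hilbert space, with $\int\|\Phi\|^2=1$ and finite energy $D(\Phi)=\int\|\Phi'\|^2$. The kernel $\langle\Phi(x),\Phi(y)\rangle$ defines a positive operator $\Gamma_\Phi$ of trace one on $L_2[0,1]$. If its eigenvalues are $p_0\ge p_1\ge\dots$, its von Neumann entropy is $H(\Phi)=-\sum p_j\log p_j$. Call $\Phi$ *spherical* if $\|\Phi(x)\|=1$ for all $x$, and set

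$$\mathcal E(t)=\inf\{D(\Phi):\ \Phi\text{ spherical},\ H(\Phi)\ge t\}. \tag{1.2}$$

Throughout, $q\to\infty$ and $n=n(q)$, while $p$, $M$ and the error law stay fixed. Put $t_n=\log n/(q+2)$ and $k_n=\log n/\log(q/\log n)$. We define a benchmark $\psi$ in two regimes.

- **(S)** $\log n/\log q\to\infty$, and $\psi=1/\{q\,\mathcal E(t_n)\}$.
- **(P)** $\log n/\log q\to\kappa$, where $\kappa>0$ is not an integer, and $\psi=1/(\pi^2\lceil\kappa\rceil)$.

Our main result is that $R_{n,q}\sim M^2\psi$ for the uniform random design. It needs the error condition (2.1) and the covariate condition (R) of Section 3. In regime (P) we also need $\mathbb E(X|U)$ to be constant. Explicitly:

| Sample size | $R_{n,q}/M^2$ is asymptotic to |
|---|---|
| $n=q^{\kappa+o(1)}$, $\kappa$ not an integer | $1/(\pi^2\lceil\kappa\rceil)$ |
| $\log q\ll\log n\ll q$ | $\log(q/\log n)/(\pi^2\log n)$ |
| $\log n\sim tq$ | $1/\{q\,\mathcal E(t)\}$ |
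| $\log n\gg q$ | $\dfrac{e}{2\pi q}\,n^{-2/(q+2)}$ |

The noise level does not appear. The lower bound holds for every design, including sequential ones. The four cases of Levine (2015) also separate: the grid can lose a factor of order $q$, and for $n\ge 2^q$ estimation at a point loses at least a factor of order $q^2$.

Exact minimax constants are known for ellipsoids in $L_2$ (Pinsker, 1980) and for Hölder balls in the supremum norm (Korostelev, 1993). We know of none for a Lipschitz ball in $L_2$. In growing dimension, McDonald (2017) obtained rates for density estimation. Kühn, Mayer and Ullrich (2016) found the order of the approximation numbers of Sobolev ellipsoids, where the scale $k_n$ already appears. Ghorbani, Mei, Misiakiewicz and Montanari (2021) found a staircase for kernel methods at polynomial sample sizes, and Lu, Ding, Zhang and Lin (2024) computed Pinsker constants for kernel ellipsoids there. The first step of our staircase reflects the link between concentration of Lipschitz functions and the Poincaré constant (Gozlan, Roberto and Samson, 2015).

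Two arguments allow us to treat the Lipschitz ball. For the lower bound, we build Gaussian fields that can be made Lipschitz with almost no loss. For the upper bound, we apply subadditivity of entropy to a least favorable covariance operator. Our results do not cover $\alpha\ne1$, integer $\kappa$, or exact constants at a fixed $q$.

It remains to describe the estimators. Let $A$ be a finite-rank symmetric operator on $L_2(S)$ with $0\preceq A\preceq I$ and $A1=0$. We identify operators with their kernels and put $K(u,v)=1+(2A-A^2)(u,v)$. For variables $V_i,W_i$ attached to the observations, define

$$\mathsf Q[V,W]=\frac{1}{2n(n-1)}\sum_{i\ne j}K(U_i,U_j)(V_i-V_j)(W_i-W_j)^\top,$$

$$\mathsf S[W]=\frac1{n(n-1)}\sum_{i\ne j}(W_i-W_j)A(\cdot,U_i).$$

Differencing removes the intercept. We use

$$\hat\beta=\mathsf Q[X,X]^{-1}\mathsf Q[X,Y],\qquad \hat f=\Pi\,\mathsf S[Y-X^\top\hat\beta], \tag{1.3}$$

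where $\Pi$ projects onto the $L_2$ ball of radius $M$, and $\hat\beta=0$ if $\mathsf Q[X,X]$ is singular. Statistics like $\mathsf Q$ are the second-order $U$-statistics of Robins, Li, Tchetgen and van der Vaart (2008). We make no claim of computational efficiency.

Section 2 gives the lower bounds, Section 3 treats the random design, and Section 4 treats the linear coefficient.

## 2. Lower bounds for deterministic and other designs

A design is any rule that draws $(X_i,U_i)$ from a law depending only on the earlier observations. This covers deterministic, random and sequential designs. Each $\varepsilon_i$ is independent of $(X_i,U_i)$ and of the past. The errors have mean zero, finite variance, and a common density $\varphi$ with

$$\int\varphi(y)\log\frac{\varphi(y)}{\varphi(y+v)}\,dy\le p_*v^2\quad\text{for all real }v. \tag{2.1}$$

Gaussian densities qualify. Constants $c,C$ never depend on $n$ or $q$. We need the following standard facts (Wehrl, 1978).

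**Lemma 2.1.** *On positive operators of trace one, von Neumann entropy is concave. It is at most the Shannon entropy of the diagonal in any orthonormal basis. On a tensor product, it is at most the sum of the entropies of the partial traces onto the factors.*

**Lemma 2.2.**

1. *The function $\mathcal E$ is finite, positive and continuous on $(0,\infty)$. Moreover, $\mathcal E(t)\sim\pi^2t/\log(1/t)$ as $t\to0$, and $\mathcal E(t)\sim(2\pi/e)e^{2t}$ as $t\to\infty$.*
2. *Given $t,\gamma>0$, some smooth finite-dimensional spherical curve has $H(\Phi)>t$ and $D(\Phi)\le(1+\gamma)\mathcal E(t)$.*
3. *Let $\Phi_j$ be curves with $H(\Phi_j)\ge t_j>0$, where $t_j\to t\in[0,\infty]$. If $0<t<\infty$, assume also that $\|\Phi_j(\cdot)\|^2\to1$ in $L_1[0,1]$. Then $\liminf D(\Phi_j)/\mathcal E(t_j)\ge1$.*

*Proof.* Let $e_0=1$ and $e_j(x)=\sqrt2\cos\pi jx$. For any curve, the diagonal entries $w_j=\|\int\Phi e_j\|^2$ of $\Gamma_\Phi$ satisfy $\sum w_j=1$ and $\sum\pi^2j^2w_j=D$. Lemma 2.1 and Gibbs' inequality give

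$$H\le\theta D+\log\sum_{j\ge0}e^{-\theta\pi^2j^2}\qquad(\theta>0).$$

The choices $\theta=\pi^{-2}\log(1/D)$ and $\theta=1/(2D)$ yield

$$H\le\frac{D}{\pi^2}\log\frac1D+2D\quad(D\le\tfrac12),\qquad H\le\frac12+\log\Big(1+\sqrt{\frac D{2\pi}}\Big). \tag{2.2}$$

Spherical curves attain both bounds asymptotically. For small $w$, take

$$\Phi(x)=\big(\sqrt{1-2w\cos^2\pi x},\ \sqrt{2w}\cos\pi x\big).$$

Its components are orthogonal, so its eigenvalues are $1-w$ and $w$. Thus $H\sim w\log(1/w)$ and $D\sim\pi^2w$.

For large $\tau$, take probabilities $w_j\propto e^{-j^2/(2\tau^2)}$ on the integers $|j|\le\tau^2$, and set

$$\Phi(x)=\big(\sqrt{w_0},\ \sqrt{2w_j}\cos2\pi jx,\ \sqrt{2w_j}\sin2\pi jx\big)_{1\le j\le\tau^2}. \tag{2.3}$$

Its eigenvalues are the $w_j$. Riemann sums give $H=\log(\tau\sqrt{2\pi e})+o(1)$ and $\|\Phi'\|^2\equiv D\sim4\pi^2\tau^2$. They also show that $\|\Phi''\|\le CD$ and that $\log w_J$ has bounded variance when $J$ has law $w$.

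This proves finiteness, positivity, both asymptotic formulas, and part 3 for $t\in\{0,\infty\}$. The direct sum $\sqrt\theta\,\Phi_1\oplus\sqrt{1-\theta}\,\Phi_2$ averages both the energies and the operators. By concavity of entropy, $\mathcal E$ is convex, hence continuous on $(0,\infty)$.

Next, $H$ is uniformly continuous in the $L_2$ distance on curves of bounded energy. Indeed, $\sqrt{p_j}$ is a singular value of $v\mapsto\langle\Phi(\cdot),v\rangle$, so it is a 1-Lipschitz function of $\Phi$. Truncating the cosine expansion gives $p_j\le D/(\pi j)^2$, so the entropy series converges uniformly. Note also that dividing a curve by its length $\|\Phi(x)\|$ multiplies its energy by at most $1/\min\|\Phi\|^2$.

For part 2, take a nearly optimal curve for a level slightly above $t$. Approximate it in the Sobolev norm, hence uniformly, by smooth finite-dimensional maps, and divide by the length.

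For part 3 with $0<t<\infty$, we may assume that the energies are bounded. The lengths $\|\Phi_j(\cdot)\|$ are then equicontinuous, so they tend to 1 uniformly. Dividing by them gives spherical curves with energy at most $(1+o(1))D(\Phi_j)$ and entropy at least $t-o(1)$. Continuity of $\mathcal E$ finishes the proof. □

Our priors come from Gaussian fields $g(u)=\langle\xi,\Theta(u)\rangle$. Here $\xi$ is a standard normal vector and $\Theta$ is a smooth map from $S$ into a Euclidean unit sphere. If $P_l$ are the eigenvalues of $\int\Theta\Theta^\top$, then $\sum P_l=1$ and

$$g=\sum_l\sqrt{P_l}\,\xi_l\phi_l,$$

with orthonormal $\phi_l$ and independent standard normal $\xi_l$.

Let $U$ be uniform on $S$ and independent of $g$. Write $\mathcal G(L,\rho)$ for the event that $\|\nabla g(y)\|\le L$ for all $y\in S$ with $\|y-U\|\le\rho$. Let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$. Following McShane (1934), define

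$$F(u)=\min_{y\in S}\{[g(y)]_T+L\|u-y\|\}. \tag{2.4}$$

Then $F$ is $L$-Lipschitz, $|F|\le T$, and

$$F(U)=[g(U)]_T\quad\text{on }\mathcal G(L,2T/L). \tag{2.5}$$

Indeed, points $y$ within $2T/L$ of $U$ cannot lower the minimum because of the gradient bound. The other points cannot because of the clipping. The next two lemmas control the event in (2.5).

**Lemma 2.3.** *Let $\Psi$ map a compact convex body in $\mathbb R^d$ smoothly into a Euclidean unit sphere. Suppose that $\|\nabla\Psi\|^2\le b$ and $\|\nabla^2\Psi\|\le b$ in operator norm. Put*

$$G(z)=\langle\xi,\Psi(z^{(1)})\otimes\dots\otimes\Psi(z^{(k)})\rangle .$$

*For each $z$, the $k$ blocks of $\nabla G(z)$ are independent, with covariances $\nabla\Psi(z^{(l)})^\top\nabla\Psi(z^{(l)})$. For each $z$ and $\rho>0$, with probability at least $1-e^{-kd}$,*

$$\sup_{\|y-z\|\le\rho}\|\nabla G(y)-\nabla G(z)\|\le Cb\rho\sqrt{kd},$$

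*where $C$ is an absolute constant.*

*Proof.* First derivatives of $\Psi$ are orthogonal to $\Psi$, which gives the first claim.

Differentiate the tensor product in unit directions $v$ and $w$. The terms in which both derivatives fall on one factor have total norm at most $b\sum_l\|v^{(l)}\|\|w^{(l)}\|\le b$. The other terms are orthogonal for different unordered pairs of factors, so their sum has norm at most $\sqrt2\,b$. Hence $\partial_v\partial_wG$ has standard deviation at most $3b$ everywhere.

Consider the Gaussian process $\langle\nabla G(y)-\nabla G(z),v\rangle$, indexed by $\|y-z\|\le\rho$ and $\|v\|\le1$. Its standard deviation is at most $3b\rho$, and its canonical distance is at most $3b(\|y-\tilde y\|+\rho\|v-\tilde v\|)$. The index set has dimension $2kd$. Dudley's entropy bound and Gaussian concentration (Boucheron, Lugosi and Massart, 2013) give the result. □

**Lemma 2.4.** *For every $\gamma>0$ there is $d_0$ with the following property. If $d\ge d_0$, $k\ge1$ and $kd\le q$, there is a field $g$ as above with*

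$$\max_lP_l\le(2/d)^k,\qquad \mathbb P\big\{\mathcal G\big((1+\gamma)\pi\sqrt k,\ \sqrt{\log d}\big)\big\}\ge1-d^{-k}.$$

*Proof.* Split the first $kd$ coordinates into $k$ blocks of size $d$, and put $z_i=\sqrt{2/d}\cos\pi u_i$. On the ball of radius $\sqrt2$ in $\mathbb R^d$, define

$$\Psi(z)=\Big(\sin\big(\tfrac\pi2\|z\|\big)\frac z{\|z\|},\ \cos\big(\tfrac\pi2\|z\|\big)\Big).$$

This has the form $(z\,\chi_1(\|z\|^2),\chi_2(\|z\|^2))$ with entire $\chi_1,\chi_2$. So Lemma 2.3 applies with an absolute constant $b$. Also $\|\nabla\Psi\|\le\pi/2$. Set $g(u)=G(z(u))$.

Within one block, $\int\Psi\Psi^\top$ is diagonal by sign symmetry, and its first $d$ entries are at most $1/d$. Since $\|z\|^2-1=d^{-1}\sum\cos2\pi u_i$, the last entry is at most

$$\frac{\pi^2}4\,\mathbb E(\|z\|^2-1)^2=\frac{\pi^2}{8d}.$$

Taking tensor products bounds the $P_l$.

Let $\dot z_i=dz_i/du_i$, so that $\dot z_i^2\le2\pi^2/d$. Within a block, $\sum\dot z_i^2=\pi^2(2-\|z\|^2)$. Given $U$, this block contributes to $\mathbb E_\xi\|\nabla g(U)\|^2$ the amount

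$$\sum_i\dot z_i^2\|\partial_i\Psi\|^2\le\min\Big\{\frac{\pi^4}2,\ \pi^2\frac{2-\|z\|^2}{\|z\|^2}+\frac{\pi^4}{2d}\Big\}.$$

Call a block irregular if $|\|z\|^2-1|>\gamma_1$. By Hoeffding's inequality, more than $\gamma_1k$ blocks are irregular with probability at most $2^k(2e^{-d\gamma_1^2/2})^{\gamma_1k}$. For small $\gamma_1=\gamma_1(\gamma)$ and large $d$, we get $\mathbb E_\xi\|\nabla g(U)\|^2\le(1+\gamma/3)^2\pi^2k$ outside an event of probability $e^{-ckd}$. The conditional covariance of $\nabla g(U)$ has operator norm at most $C/d$. By Gaussian concentration,

$$\|\nabla g(U)\|\le(1+2\gamma/3)\pi\sqrt k$$

outside an event of probability $2e^{-ckd}$, where $c=c(\gamma)$.

Finally, with $\odot$ the coordinatewise product,

$$\nabla g(y)-\nabla g(U)=\dot z(y)\odot\{\nabla G(z(y))-\nabla G(z(U))\}+\{\dot z(y)-\dot z(U)\}\odot\nabla G(z(U)).$$

Both $z$ and $\dot z$ are $C/\sqrt d$-Lipschitz. By Lemma 2.3, the first term is at most $C\sqrt{k\log d/d}$ for all $\|y-U\|\le\sqrt{\log d}$, except with probability $e^{-kd}$. A union bound gives $\max_i|\partial_iG(z(U))|\le C\sqrt{k\log d}$, except with probability $d^{-2k}$. The second term is then at most $C\sqrt{k/d}\,\log d$. For large $d$, the two terms total less than $\gamma\pi\sqrt k/3$, and the exceptional probabilities total less than $d^{-k}$. □

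**Theorem 2.5.** *Assume (2.1) and either regime (S) or regime (P). For every sequence of designs,*

$$\liminf\frac{R_{n,q}}{M^2\psi}\ge1 .$$

*In regime (S) this remains true if we also require $|f|\le M$.*

*Proof.* 1. Suppose that we have fields $g$ and numbers $L,\delta$, depending on $q$, such that

(a) $\delta\to0$, $\ \sum_{P_l>\delta}P_l\to0$, and $n\delta/L^2\to0$;

(b) $\mathbb P\{\mathcal G(L,2T/L)\}\to1$ for each fixed $T$.

We show that $R_{n,q}\ge(1-o(1))M^2/L^2$. Fix $T$, define $F$ by (2.4), and use the prior

$$\beta=0,\qquad a=\frac ML\int F,\qquad f=\frac ML\Big(F-\int F\Big)\in\Lambda(M).$$

Compare the law of the data with its law when all parameters vanish. The chain rule and (2.1) bound the mutual information between $\xi$ and the data by

$$\mathcal I=p_*nM^2T^2/L^2 .$$

Let $I_l$ be the mutual information between $\xi_l$ and the data. Independence gives $\sum I_l\le\mathcal I$. By the Gaussian rate-distortion bound (Cover and Thomas, 2006), every estimator of $\xi_l$ has mean squared error at least $e^{-2I_l}\ge1-2I_l$. Hence every estimator $\hat g$ satisfies

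$$\mathbb E\|\hat g-g\|_2^2\ge\sum_{P_l\le\delta}P_l-2\delta\mathcal I\to1. \tag{2.6}$$

On the other hand, $\|g-Lf/M\|_2\le\|g-F\|_2+|\int g|$, and $\mathbb E(\int g)^2\le\max P_l\to0$. The variable $Z=g(U)$ is standard normal. By (2.5) and (b),

$$\limsup\mathbb E\|g-F\|_2^2\le\mathbb E[Z^2;\,|Z|>T].$$

Apply (2.6) to $\hat g=L\hat f/M$, use the triangle inequality, and let $T\to\infty$. This proves the claim. If $L\to\infty$, the prior eventually satisfies $|f|\le2MT/L\le M$.

2. We now choose the fields. Fix $\gamma>0$. In regime (S), pass to a subsequence on which $t_n\to t\in[0,\infty]$.

*Regime (P), or regime (S) with $t=0$.* Take $k=\lceil\kappa\rceil$ in the first case and $k=\lceil(1+\gamma)k_n\rceil$ in the second. Apply Lemma 2.4 with $d=\lfloor q/k\rfloor\to\infty$, and put $L=(1+\gamma)\pi\sqrt k$ and $\delta=(2/d)^k$. Condition (b) follows from the lemma. In the first case $n\delta\le Cnq^{-k}\to0$. In the second, $k_n\to\infty$ and eventually $d/2\ge q/\log n$, so $\delta\le n^{-1-\gamma}$. Thus (a) holds. In the second case Lemma 2.2 also gives $1/\psi\sim\pi^2k_n$.

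*Regime (S) with $0<t\le\infty$.* If $t<\infty$, take the fixed curve from part 2 of Lemma 2.2. If $t=\infty$, take (2.3) with $H(\Phi)=t_n+\gamma+o(1)$, so that $D(\Phi)\sim e^{2\gamma}\mathcal E(t_n)$. Put

$$\Theta(u)=\Phi(u_1)\otimes\dots\otimes\Phi(u_q),\qquad L=(1+\gamma)\sqrt{qD(\Phi)}.$$

Lemma 2.3 applies with $d=1$, $k=q$ and $b\le CD(\Phi)$. The variable $\|\nabla g(U)\|^2$ is a sum of $q$ independent terms with mean $D(\Phi)$ and variance at most $3b^2$. It is therefore $(1+o_P(1))\,qD(\Phi)$. Within distance $2T/L$ of $U$, the gradient changes by at most $CT\sqrt{D(\Phi)}=o(L)$ with probability tending to one. This proves (b).

If $l$ is drawn with probabilities $P_l$, then $-\log P_l$ is a sum of $q$ independent terms with mean $H(\Phi)$ and bounded variance. For $t<\infty$ take $\delta=e^{-q(H(\Phi)+t)/2}$, so that $n\delta\to0$. For $t=\infty$ take $\delta=e^{-qt_n}$, so that $n\delta/L^2=e^{2t_n}/L^2\le C/q$. Chebyshev's inequality gives the rest of (a).

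In every case, $\limsup L^2\psi$ is at most a number that tends to 1 as $\gamma\to0$. In regime (S) we also have $L\to\infty$. □

**Remark 2.6.** The equispaced grid $U_{\mathbf i}=\mathbf i/m$, with $n=m^q$ and $m\ge2$, can be far from this bound. The function

$$f_0(u)=M\{\operatorname{dist}(u_1,m^{-1}\mathbb Z)-1/(4m)\}$$

is constant on the grid. With suitable intercepts, $f_0$ and $-f_0$ give the same data. So the minimax risk on the grid is at least $\|f_0\|_2^2=M^2/(48m^2)$. By Lemma 2.2, this is at least $cq\,m^{-4/(q+2)}M^2\psi$. Whenever $\log m=O(q)$, the grid loses at least a factor of order $q$.

## 3. Exact minimax risk for the random design case

We now assume the following, with constants $M_h$ and $C_0$ that do not depend on $q$.

**(R)** The pairs $(X_i,U_i)$ are i.i.d. and independent of the errors, and $U_i$ is uniform on $S$. Each coordinate of $h(u)=\mathbb E(X|U=u)$ is $M_h$-Lipschitz. The residual $\zeta=X-h(U)$ satisfies $\mathbb E(\|\zeta\|^4|U)\le C_0$ and $\Sigma_*=\mathbb E\zeta\zeta^\top\succeq C_0^{-1}I$.

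The next lemma supplies the operator $A$. Its proof starts from the least favorable covariance of linear minimax theory, as in Pinsker (1980), and turns that covariance into a curve.

**Lemma 3.7.** *Let $\gamma>0$. For all sufficiently large $q$ and all $t>0$, there is a finite-rank symmetric operator with $0\preceq A\preceq I$, $A1=0$, and*

$$\operatorname{tr}A^2\le e^{qt},\qquad\sup_{f\in\Lambda(1)}\|f-Af\|_2^2\le\frac{(1+\gamma)^3}{q\,\mathcal E(t)}.$$

*Proof.* Put $r_0=(1+\gamma)/\{q\mathcal E(t)\}$ and $\eta=r_0e^{-qt}$. Let $f_1,\dots,f_J\in\Lambda(1)$ be a $\gamma\sqrt{r_0}$-net of $\Lambda(1)$ in $L_2$. Over probability vectors $(\omega_j)$, maximize the trace of

$$B=\eta\,\mathcal C(\mathcal C+\eta)^{-1},\qquad\text{where }\mathcal C=\sum_j\omega_j\,f_j\otimes f_j .$$

At a maximizer, write $r=\operatorname{tr}B$ and $A=\mathcal C(\mathcal C+\eta)^{-1}$. Differentiating in the direction $f_j\otimes f_j-\mathcal C$ gives

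$$\|f_j-Af_j\|_2^2=\eta^2\|(\mathcal C+\eta)^{-1}f_j\|_2^2\le\eta^2\operatorname{tr}\mathcal C(\mathcal C+\eta)^{-2}=r-\eta\operatorname{tr}A^2 .$$

Both assertions follow if $r\le r_0$. Suppose instead that $r>r_0$ along a sequence with $q\to\infty$. We may assume that $t$ converges in $[0,\infty]$ along it.

Diagonalize $\mathcal C=\sum_lc_l\otimes c_l$ with orthogonal functions $c_l$. They are obtained from the functions $\sqrt{\omega_j}f_j$ by an orthogonal matrix. Then $B=\sum_lb_l\otimes b_l$, where $b_l$ is $c_l$ times a number in $[0,1]$. Since $|f_j|\le\sqrt q$, almost everywhere

$$\sum_l\|\nabla b_l\|^2\le1,\qquad\sum_lb_l^2\le q. \tag{3.1}$$

For each coordinate $i$, let $\Phi_i(x)$ be the list of restrictions of the functions $r^{-1/2}b_l$ to $\{u_i=x\}$. It lies in a direct sum of copies of $L_2([0,1]^{q-1})$. Then $\Phi_i$ is a curve, and $\Gamma_{\Phi_i}$ is the partial trace of $B/r$ onto the $i$th factor of $L_2(S)=L_2[0,1]^{\otimes q}$.

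Put $\Phi=q^{-1/2}\bigoplus_i\Phi_i$. All eigenvalues of $B/r$ are at most $\eta/r<e^{-qt}$, so its entropy is at least $qt$. Lemma 2.1 and (3.1) give

$$H(\Phi)\ge\frac1q\sum_iH(\Phi_i)\ge t,\qquad D(\Phi)\le\frac1{qr}<\frac{\mathcal E(t)}{1+\gamma}. \tag{3.2}$$

The function $\|\Phi(\cdot)\|^2$ is the average of the one-dimensional marginals of the probability density $r^{-1}\sum b_l^2$. This density is at most $q/r$ by (3.1). Kullback–Leibler divergence from a product measure is at least the sum of the divergences of the marginals. Together with convexity, this gives

$$\int_0^1\|\Phi\|^2\log\|\Phi\|^2\le\frac{\log(q/r)}q\le\frac{\log\{q^2\mathcal E(t)\}}q .$$

If the limit of $t$ is finite and positive, Pinsker's inequality shows that $\|\Phi(\cdot)\|^2\to1$ in $L_1$. So in all cases (3.2) contradicts part 3 of Lemma 2.2. □

We can now prove the main result.

**Theorem 3.8.** *Assume (2.1) and (R). Assume either regime (S), or regime (P) with $h$ constant. Then*

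$$R_{n,q}\sim M^2\psi .$$

*The upper bound is attained by an estimator that uses neither the error law nor the law of $X$. In regime (S) the result remains true if we also require $|f|\le M$.*

*Proof.* The lower bound is Theorem 2.5. Write $W^0=f(U)+\varepsilon$. Below, $V$ is a coordinate of $X$, and $W$ is a coordinate of $X$ or is $W^0$. Only differences enter (1.3), so we may center $V$ and $W$. Let $v$ and $w$ be their conditional means given $U$. By the Poincaré inequality, every $f\in\Lambda(M)$ has $\|f\|_2\le M/\pi$.

1. *Moments.* Since $A1=0$ and $\int K(u,u')\,du'=1$,

$$\mathbb E\,\mathsf S[W]=Aw,\qquad\mathbb E\,\mathsf Q[V,W]=\mathbb E\operatorname{Cov}(V,W|U)+\langle v-Av,\,w-Aw\rangle. \tag{3.3}$$

Given $U$, the second moments of $V$ and $W$ are at most $Cq$, and that of $VW$ is at most $Cq^2$. The usual variance bound for a $U$-statistic gives

$$\mathbb E\|\mathsf S[W]-Aw\|_2^2\le\frac2n\,\mathbb E\big[(W_1-W_2)^2\|A(\cdot,U_1)\|_2^2\big]\le\frac{Cq\operatorname{tr}A^2}n. \tag{3.4}$$

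Given the first observation, the kernel of $\mathsf Q[V,W]$ has conditional mean

$$\tfrac12\big\{V_1W_1-V_1(Kw)(U_1)-W_1(Kv)(U_1)+(K\,\mathbb E[VW|U])(U_1)\big\}.$$

As $K$ is a contraction on $L_2$, this has second moment at most $Cq^2$. The kernel itself has second moment at most $Cq^2(1+\operatorname{tr}A^2)$. Hoeffding's decomposition yields

$$\operatorname{Var}\mathsf Q[V,W]\le Cq^2\Big(\frac1n+\frac{\operatorname{tr}A^2}{n^2}\Big). \tag{3.5}$$

2. *A risk bound.* Let $\nu$ bound the left sides of (3.4) and (3.5). Let $\Omega$ be the event that $\mathsf Q[X,X]\succeq\Sigma_*/2$ and that $\|\mathsf S[V]\|_2\le M_h+1$ for every coordinate $V$. By (3.3), $\mathbb E\,\mathsf Q[X,X]\succeq\Sigma_*$, so Chebyshev's inequality gives $\mathbb P(\Omega^c)\le C\nu$. The loss never exceeds $4M^2$. On $\Omega$ we have $\hat\beta-\beta=\mathsf Q[X,X]^{-1}\mathsf Q[X,W^0]$, and hence

$$\|\hat f-f\|_2\le\|Af-f\|_2+\|\mathsf S[W^0]-Af\|_2+C\|\mathsf Q[X,W^0]\|.$$

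It follows that

$$\big(\mathbb E\|\hat f-f\|_2^2\big)^{1/2}\le\|Af-f\|_2+C\|\mathbb E\,\mathsf Q[X,W^0]\|+C\sqrt\nu. \tag{3.6}$$

3. *Regime (S).* Apply Lemma 3.7 with $t=t_n-3q^{-1}\log q$, letting $\gamma\to0$ slowly. Since $t/t_n\to1$ and $t-t_n\to0$, Lemma 2.2 gives $\mathcal E(t)\sim\mathcal E(t_n)$. The first term of (3.6) is therefore at most $(1+o(1))M\sqrt\psi$. The second is $O(\psi)$ by (3.3), and $\psi\to0$.

Since $\mathcal E(t_n)\le Ce^{2t_n}$, we have $\psi\ge cq^{-1}n^{-2/(q+2)}$. Also $\operatorname{tr}A^2\le q^{-3}n^{q/(q+2)}$. So (3.4) and (3.5) allow $\nu=C\psi/q+Cq^2/n=o(\psi)$.

4. *Regime (P).* Put $k=\lceil\kappa\rceil$. In $\mathsf S$, let $A$ project onto the functions $\prod_ie_{j_i}(u_i)$ with $0<\sum j_i^2\le k-1$. In $\mathsf Q$, use $K\equiv1$ instead, which amounts to taking $A=0$ there.

Parseval's identity for $\nabla f$ gives $\|Af-f\|_2^2\le M^2/(\pi^2k)$. As $h$ is constant, $\mathbb E\,\mathsf Q[X,W^0]=0$ and $\operatorname{Var}\mathsf Q[V,W]\le C/n$. Moreover, $\sup_u\|A(\cdot,u)\|_2^2\le Cq^{k-1}$, so the middle expression in (3.4) is at most $Cq^{k-1}/n\to0$. Now apply (3.6). □

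**Remark 3.9.** Regime (S) puts no upper limit on $n$. The theorem therefore also describes the classical limit, where $n\to\infty$ first. Both $\liminf_n$ and $\limsup_n$ of $n^{2/(q+2)}R_{n,q}$ are asymptotic to $eM^2/(2\pi q)$ as $q\to\infty$. At the other extreme, Theorems 2.5 and 3.8 and monotonicity in $n$ show that, under (2.1) and (R), $R_{n,q}\to0$ if and only if $\log n/\log q\to\infty$.

**Remark 3.10.** The spherical constraint in (1.2) matters at every $t\in(0,\infty)$, so counting cosine frequencies gives the wrong constant there. Without the constraint, the minimum $\mathcal E_0(t)$ is attained by the operator $\Gamma^\theta$ with eigenfunctions $e_j$ and eigenvalues proportional to $e^{-\theta\pi^2j^2}$, where $\theta$ gives entropy $t$. For spherical $\Phi$ with $H(\Phi)\ge t$, the quantity $\theta\{D(\Phi)-\mathcal E_0(t)\}$ is at least the relative entropy of $\Gamma_\Phi$ with respect to $\Gamma^\theta$. By the operator form of Pinsker's inequality, this is at least $\frac12(\int|1-\Gamma^\theta(x,x)|\,dx)^2>0$. Hence $\mathcal E(t)>\mathcal E_0(t)$.

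**Remark 3.11.** Estimation at a point $U_0$ is much harder under (2.1) and (R). Compare $a+f=0$ with $a+f=M(\rho-\|\cdot-U_0\|)_+$, where $\rho^2=qn^{-2/(q+2)}/(4\pi e)$. The support has volume at most $2^{-q/2}n^{-q/(q+2)}$, so the Kullback–Leibler divergence is $O(q2^{-q/2})$. The two values of $f(U_0)$ differ by $(1-o(1))M\rho$. The pointwise minimax risk is thus at least $cM^2qn^{-2/(q+2)}$. For $n\ge2^q$, this is at least $cq^2R_{n,q}$.

## 4. Exact minimax risk for the linear component

Let $p=1$ and $X=h(U)+\zeta$. Assume that $U$ is uniform on $S$, that $\zeta\sim N(0,\sigma_X^2)$ and $\varepsilon\sim N(0,\sigma^2)$, and that the three are independent. The variances are fixed and positive, and so is $M_h$. Define

$$R^\beta_{n,q}=\inf_{\tilde\beta}\ \sup\ \mathbb E(\tilde\beta-\beta)^2,$$

where the supremum is over $a\in\mathbb R$, $|\beta|\le1$, $f\in\Lambda(M)$, and all $M_h$-Lipschitz functions $h$.

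**Theorem 4.12.** *In this Gaussian model, if $\log q\ll\log n\ll q$, then*

$$\sqrt{R^\beta_{n,q}}\sim\frac{MM_h}{2\pi^2\sigma_X^2}\cdot\frac{\log(q/\log n)}{\log n}.$$

*The estimator $\hat\beta$ in (1.3), with a suitable $A$ and clipped to $[-1,1]$, attains this value.*

*Proof.* 1. *Upper bound.* Apply Lemma 3.7 with $e^{qt}=n^2q^{-6}$. Then $t\sim2t_n$ and $q\mathcal E(t)\sim2\pi^2k_n$. By (3.3),

$$|\mathbb E\,\mathsf Q[X,W^0]|\le(1+o(1))\frac{MM_h}{2\pi^2k_n},\qquad\mathbb E\,\mathsf Q[X,X]\ge\sigma_X^2 .$$

By (3.5), both variances are $O(q^2/n+q^{-4})=o(k_n^{-2})$. For fixed $\gamma\in(0,1)$, the event $\mathsf Q[X,X]<(1-\gamma)\sigma_X^2$ thus has probability $o(k_n^{-2})$, and the loss on it is at most 4. Off this event, the error is at most $|\mathsf Q[X,W^0]|/\{(1-\gamma)\sigma_X^2\}$. Letting $\gamma\to0$ gives the bound.

2. *Lower bound.* Take the field of Lemma 2.4 with $k=\lceil2(1+\gamma)k_n\rceil$ and $d=\lfloor q/k\rfloor$. Eventually $d/2\ge q/\log n$, so $n^2(2/d)^k\to0$. Define $F$ by (2.4), with $L=(1+\gamma)\pi\sqrt k$ and $T=L\sqrt{\log d}/2$. Since $\mathbb P(|g(U)|>T)\le e^{-T^2/2}\le d^{-k}$, relation (2.5) gives

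$$\mathbb P\{F(U_i)\ne g(U_i)\text{ for some }i\}\le2nd^{-k}\to0 .$$

Given the design, $(g(U_i))_{i\le n}$ is centered Gaussian, and its covariance $\Xi$ has unit diagonal. In the Frobenius norm,

$$\mathbb E\|\Xi-I\|_{\mathrm F}^2\le n^2\sum_lP_l^2\le n^2(2/d)^k\to0 .$$

When $\|\Xi-I\|_{\mathrm F}\le1/2$, the Kullback–Leibler divergence of $N(0,\Xi)$ from $N(0,I)$ is at most $\|\Xi-I\|_{\mathrm F}^2$. So the law of $(U_i,F(U_i))_{i\le n}$ is within $o(1)$ in total variation of the law of $(U_i,Z_i)_{i\le n}$, where the $Z_i$ are i.i.d. standard normal and independent of the design.

Consider the two priors

$$h=\frac{M_h}LF,\qquad a+f=\mp\frac MLF,\qquad\beta=\pm\beta_0,\qquad\text{where }\beta_0=\frac{MM_h}{\sigma_X^2L^2+M_h^2}\to0.$$

After $F(U_i)$ is replaced by $Z_i$, the observations become

$$X_i=\frac{M_h}LZ_i+\zeta_i,\qquad Y_i=\pm\Big(\beta_0X_i-\frac MLZ_i\Big)+\varepsilon_i .$$

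These pairs are i.i.d. centered Gaussian and independent of the design. The choice of $\beta_0$ makes $X_i$ and $Y_i$ uncorrelated, so their law is the same for both signs. The two original mixtures are therefore at total variation distance $o(1)$, and $R^\beta_{n,q}\ge(1-o(1))\beta_0^2$. Since $L^2\sim2(1+\gamma)^3\pi^2k_n$, letting $\gamma\to0$ completes the proof. □

**Remark 4.13.** The usual bias bound for a plug-in estimator is the product of the $L_2$ errors for $f$ and $h$, divided by $\sigma_X^2$. With minimax fits it is $MM_h\psi/\sigma_X^2$. The true minimax error is half of this, which is what the product would be with $n^2$ observations. The role of $n^2$ is familiar in fixed dimension from Robins et al. (2008). Theorem 4.12 shows that, in its range, the gain from using pairs is exactly the best possible.
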